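\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2.3cm,vmargin=2.3cm]{geometry}

\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Concurrent bandits in open networks: collapse at every arrival rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an open version of the multi-user bandit model of cognitive radio networks. Users arrive at a constant rate and share $K$ channels without communication or a common clock. They observe only the outcomes of their own transmissions, and do not leave before transmitting once without a collision. We prove that such a network collapses at every positive arrival rate, under every policy, as soon as the users' timers are slightly imprecise. Almost surely the backlog grows linearly, and every channel that the users keep trying has throughput zero. It suffices that each user's clock stalls in each slot with an arbitrarily small fixed probability. Earlier impossibility results valid at all rates concerned one channel and special families of policies. The theorem contains Aldous's conjecture on backoff protocols, recently proved by Goldberg and Lapinskas, and strengthens its conclusion from failure of positive recurrence to zero throughput. General policies with perfectly exact timers are not covered.
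\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper asks whether uncoordinated users can share a set of channels when new users keep arriving. We first describe the setting and what is known about it, and then state our answer.

\subsection{Cognitive radio networks}
The secondary users of a cognitive radio network have no central controller and no means of talking to one another. They do not know how many of them there are, and their number changes. Typically a user appears because she has something to send, and stays until she has sent it. Congestion therefore feeds itself: collisions keep users in the network, and these users cause further collisions.

\subsection{Multiple users playing a MAB}
Avner and Mannor \cite{AM} model the channels as the arms of one stochastic Multi-Armed Bandit (MAB). A user sees a reward and a collision indicator for the arm she plays, and nothing else. Their MEGA algorithm combines $\e$-greedy learning with ALOHA-style backoff, and its aim is a network that runs with no coordination at all. They give a sub-linear regret bound for a fixed population. They leave for later work both a full analysis of changing populations and the case of more users than channels.

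These two questions meet in an \emph{open} network, where users arrive at rate $\lambda$ and wait until they are served. For small $\lambda$ there is ample capacity, and one would expect some policy to use it.

\subsection{Related work}
Bandit algorithms for changing populations were given in \cite{RSS}, using a shared clock, and in \cite{BP19}, for users who never leave. Fan et al.\ \cite{Fan} allow arbitrary arrivals and departures without a shared clock, provided that at most $K/2$ users are present at once. For a fixed population, nearly square-root regret is now attainable even with adversarial rewards and no collision indicator \cite{Gan}; see \cite{BP24} for a survey. In these results the population is bounded by assumption.

Open networks have mostly been studied for $K=1$, under the name of contention resolution. Policies that see only their own outcomes are called \emph{acknowledgement-based}. Kelly \cite{Kelly} asked whether any of them is stable, that is, positive recurrent, for some $\lambda>0$. Kelly and MacPhee \cite{KM} showed that policies which back off too slowly deliver only finitely many packets. Aldous \cite{Aldous} proved that binary exponential backoff is transient and has zero throughput at every rate, and conjectured that every backoff protocol is unstable.

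The work closest to ours is that of Goldberg and Lapinskas \cite{GL22,GL26}, who proved this conjecture. Their theorem says that no single-channel backoff protocol is positive recurrent. It does not give transience or bound the throughput. For general acknowledgement-based policies they list Kelly's question as open, the best bound being instability for $\lambda>0.531$ \cite{GJKP}.

Extra information changes the picture. With a shared clock there is a policy with constant expected delay for all $\lambda<1/e$ \cite{GMPS}; see \cite{Cai} for the effect of such a clock on latency. Constant throughput is also attainable by users who can listen to the channel \cite{BKKP}.

\subsection{Contribution}
We prove that an open network collapses for every $\lambda>0$, every $K$ and every policy whose timers are imprecise (Theorem \ref{thm:main}). The policy may know $\lambda$ and the channel means, the users may agree on channel labels, and they may behave arbitrarily once served. Imprecision means, roughly, that a wait of $n$ slots has standard deviation at least some small power of $n$. Every policy has this property when run on a clock that occasionally stalls. Every single-channel backoff protocol has it even on a perfect clock.

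Thus Kelly's question has a negative answer for imprecise timers, on any number of channels. The conclusion is also much stronger than instability. If no channel is abandoned, the fraction of arrivals that have been served tends to zero, and the regret is asymptotically as large as if nobody transmitted.

The proof borrows several ideas. The picture of a jam that sustains itself comes from \cite{KM,Aldous}, and comparison of the backlog with Poisson traffic is central in \cite{GL22}. Perturbing a monotone system at its critical point is a familiar device in percolation \cite{AG}. Lemma \ref{lem:cohort} adapts the fingerprints and containers of \cite{BMS,ST}.

Section \ref{sec:framework} sets up the model. Section \ref{sec:collapse} gives the steps of the argument and the theorem, Section \ref{sec:conseq} derives its consequences, and Section \ref{sec:conclusion} concludes. Proofs not given in the text appear in the supplementary material.

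\section{Framework}
\label{sec:framework}
The environment consists of $K$ channels. In each slot $t=0,1,2,\ldots$, channel $k$ offers an independent reward in $[0,1]$ with mean $\mu_k$. A pair $x=(t,k)$ is called a \emph{site}. A user who transmits alone at a site receives its reward. If two or more transmit there, the site is a \emph{collision} and all of them receive zero.

The network starts empty, and in each slot an independent Poisson$(\lambda)$ number of users arrive. All run the same policy with independent private randomness. In each slot after her arrival, a user either stays silent and observes nothing, or transmits on one channel and observes her reward and whether she collided. She does not know the absolute time. She is \emph{served} at her first collision-free transmission, and her later behavior is unrestricted.

Until she is served, a user sees only collisions. Her behavior up to that point is therefore described by a random \emph{schedule} $(W_j,k_j)_{j\ge1}$. If she arrives in slot $b$, her $j$-th \emph{attempt} is at the site $(b+T_j,k_j)$. Here the $W_j\ge1$ are her \emph{waits}, and $T_j=W_1+\dots+W_j$ is her \emph{age} at that attempt. Users never give up, so schedules are infinite. A channel is \emph{retained} if, with positive probability, it appears infinitely often in the schedule. At least one channel is retained.

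A distribution $q$ on the integers is log-concave if its support is an interval and $q(n)^2\ge q(n-1)q(n+1)$ for all $n$.

\begin{definition}\label{def:timers}
A policy has \emph{imprecise timers} if there are a constant $\delta\in(0,1]$ and a random element, the \emph{seed}, with the following property. Given the seed, the channels $k_j$ are fixed, the waits are independent and log-concave, and
\begin{align}\label{eq:var}
\Var W_j\ge\delta\,(\E W_j)^{\delta}.
\end{align}
When $K=1$, \eqref{eq:var} is required only for waits with $\E W_j\ge2$.
\end{definition}

The main example is \emph{an arbitrary policy run on a stalling clock}. Suppose that in each slot, independently with probability $s\in(0,1)$ and without the user noticing, her program does not advance and she stays silent. Take the programmed schedule as the seed. A wait programmed to last $n$ slots is then negative binomial, with mean $n/(1-s)$ and variance $ns/(1-s)^2$. So Definition \ref{def:timers} holds with $\delta=s$.

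We measure performance by the \emph{backlog}, which is the number of unserved users, and by the regret. Let $N(\tau)$ be the number of users present in slot $\tau$, and let $K^*(\tau)$ be the set of the $\min\{N(\tau),K\}$ best channels. Following \cite{AM},
\begin{align*}
\mathrm{Reg}(t)\triangleq\sum_{\tau<t}\ \sum_{k\in K^*(\tau)}\mu_k-(\text{total reward received before slot }t).
\end{align*}

\section{Collapse of the network}
\label{sec:collapse}
The argument rests on four observations.
\begin{enumerate}
\item Extra traffic only creates more collisions. This lets us replace the network by a fluid model driven by independent variables.
\item If the model survives, we can add background interference until any further steady traffic jams it.
\item Users who arrive during a jam supply such traffic when they retransmit. If they return often, a jam can last forever.
\item If they fall silent for long periods, each stretch of time inherits its state from a weighted majority of earlier stretches. Jams then arise at least as readily as they fail, so at least half of the stretches are jammed.
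\end{enumerate}
Until Theorem \ref{thm:main} we assume that served users leave, and that almost every schedule uses every channel infinitely often. Both assumptions are removed in the proof of the theorem. We repeatedly use Harris's inequality \cite{Harris}: for independent random variables, two increasing events are positively correlated, as are two decreasing events.

\subsection{A fluid model}
Describe a user by her arrival time $b\in\mathbb Z$, her seed and her waits. Let $\pi$ be the intensity measure of users: it gives mass $\lambda$ to each $b$, spread according to the law of the seed and the waits. For a set $S$ of sites, the \emph{load} at $x$ from users arriving at time $s$ or later is
\begin{align*}
G^s_x(S)\triangleq\pi\{\text{users with $b\ge s$ who have an attempt at $x$ and no earlier attempt in $S$}\}.
\end{align*}
We write $G_x(S)$ when there is no restriction on $b$.

Give the sites i.i.d.\ \emph{capacities} $C_x$ with $\P[C_x\ge u]=(1+u)e^{-u}$. For an interference vector $g\in[0,\infty]^K$, define a set $Z^{g,s}$ of \emph{open} sites at times $t\ge s$ recursively by
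\begin{align}\label{eq:rec}
x=(t,k)\in Z^{g,s}\iff C_x\ge g_k+G^s_x(Z^{g,s}).
\end{align}
Thus an open site absorbs all the fluid that reaches it, and this amount is at most its capacity.

\begin{lem}\label{lem:fluid}
The network and the capacities can be coupled so that every site which is not a collision belongs to $Z^{0,0}$.
\end{lem}

\begin{proof}
List the sites as $x_1,x_2,\ldots$ in order of time, and fix $S\subseteq\{x_1,\ldots,x_{n-1}\}$. Say that a user \emph{reaches} $y$ if she has an attempt at $y$ and no earlier attempt in $S$. By induction on time, $S$ is the set of non-collisions among $x_1,\ldots,x_{n-1}$ exactly when each site of $S$ is reached by at most one user and each of the other sites by at least two.

Condition on the users whose schedules meet $S$. This decides the first requirement. The second becomes an increasing event for the independent Poisson process of the remaining users. The users who reach $x_n$ all belong to that process, and their number is Poisson with mean $G=G^0_{x_n}(S)$. By Harris's inequality, given that $S$ is the set of non-collisions so far, $x_n$ is a non-collision with probability at most $(1+G)e^{-G}$.

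This bound increases with $S$, and it is the probability with which \eqref{eq:rec} opens $x_n$. Generating both sets site by site from the same uniform variables gives the coupling.
\end{proof}

By induction on time, $Z^{g,s}$ grows when capacities increase, and shrinks when $g$ increases or $s$ decreases. Let $Z^g$ be its limit as $s\to-\infty$. Each user has finitely many attempts before a given site, so monotone convergence shows that $Z^g$ satisfies \eqref{eq:rec} with $G_x$ in place of $G^s_x$. It is stationary and ergodic in time. We say that $g$ \emph{collapses} if $Z^g$ is almost surely empty. Our goal is to show that $0$ collapses. Let $e_k$ denote the $k$-th unit vector.

\begin{lem}\label{lem:critical}
\emph{(a)} If $g$ does not collapse, then an independently drawn user almost surely has an attempt in $Z^g$, and
$\sum_k\E\big[C_{(0,k)}\one\{(0,k)\in Z^g\}\big]\ge\lambda$.

\emph{(b)} If $0$ does not collapse, there is a non-collapsing $g^*$ with at least one finite coordinate, such that $g^*+\eta e_k$ collapses for every $\eta>0$ and every $k$ with $g^*_k<\infty$.
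\end{lem}

\subsection{Analysis at the critical point}
Suppose, for a contradiction, that $0$ does not collapse. Fix $g^*$ as in Lemma \ref{lem:critical} and write $Z=Z^{g^*}$.

Channels with $g^*_k=\infty$ have no open sites, so we delete them from all schedules, and let $K$ count the remaining ones. The new waits are sums of old waits. Log-concavity is preserved by convolution \cite{KG}, and \eqref{eq:var} is preserved because $u\mapsto u^\delta$ is subadditive. So the timers are still imprecise. Put
\begin{align*}
\eta=\frac{\lambda}{200K},\qquad \e=\frac{\lambda}{640K^2}.
\end{align*}

For an integer $L$, let $H$ be the set of sites $x$ that belong to $Z^{g^*+\eta e_k,\,t-L}$ for some $k$, where $t$ is the time of $x$. Let $\xi_x=C_x\one\{x\in H\}$. This is an increasing function of the capacities at times $[t-L,t]$. Since every $g^*+\eta e_k$ collapses, we can fix $L$ so large that $\E\xi_x\le\e$. We also require that every channel has positive probability of being attempted by age $L$.

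Call a slot \emph{clean} if all of its sites in $Z$ lie in $H$. Clean slots absorb little fluid, and they are our formal version of a jam. The \emph{old load} at $x$ is the part of $G_x(Z)$ that comes from users of age greater than $L$.

\begin{lem}\label{lem:clean}
There are constants $\theta,p_0>0$ for which the following hold.
\begin{itemize}
\item[(a)] For every finite set $Y$ of sites, $\E\exp\big(\theta\sum_{x\in Y}\xi_x\big)\le\exp(2\theta\e|Y|)$.
\item[(b)] If some channel has old load at least $\eta$ at all times in $[t-L,t]$, then slot $t$ is clean.
\item[(c)] For all $s$ and $n$ there is a decreasing event of probability $p_0^n$, determined by the capacities at times $[s,s+n)$, on which all slots in $[s+L,s+n)$ are clean.
\end{itemize}
\end{lem}

We next show that a large group of users is very unlikely to be absorbed by clean slots. This is not immediate, since a user may make far more than $1/\e$ attempts and so is likely to meet $H$. The point is that users who make many attempts also make those sites hard to open.

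Fix $R\ge1$ and integers $N_1,\ldots,N_K$. A \emph{prefix rule} selects an initial segment of each schedule, its \emph{prefix}, regardless of the arrival time. We require that the prefix contains only attempts at ages up to $100R$. We also require that its number of attempts on channel $k$ is always at most $N_k$, and is at least $N_k/(10K)$ in expectation.

\begin{definition}\label{def:cohort}
A \emph{cohort} is a $[0,1]$-valued function $f$ on users, with mass $|f|=\int f\,d\pi$. A set $S$ of sites before time $t$ is \emph{feasible at $t$} if, for every $x\in S$ at time at least $t-R^2$, the users whose prefix first meets $S$ at $x$ have mass at most $\xi_x$. The cohort is \emph{threatened at $t$} if some feasible set meets the prefixes of at least half of its mass.
\end{definition}

Being threatened is an increasing event, determined by the capacities at times $[t-R^2-L,t)$. If the slots in $[t-R^2,t)$ are clean, then the part of $Z$ before time $t$ is feasible.

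\begin{lem}\label{lem:cohort}
There are constants $c,m_0,N_0>0$, independent of $R$ and of the prefix rule, with the following property. If $R,N_1,\ldots,N_K\ge N_0$, then a cohort of mass $m\ge m_0$ that arrives during $[t-100R,t)$ is threatened at $t$ with probability at most $e^{-cm}$.
\end{lem}

Lemma \ref{lem:cohort} makes no use of the timers. They enter when we show that the old load at a single site comes from a large cohort. Let $a_j=\E[T_j\mid\text{seed}]$ be the \emph{nominal age} of the $j$-th attempt.

\begin{lem}\label{lem:sustain}
Let $r$ be sufficiently large, and let $R\ge r$ satisfy $\P[a_j\in[r,R]\text{ for some }j]\ge1/4$. Then there are a channel $k$ and increasing events $B_t$, determined by the capacities at times $[t-R^2-L,t)$, such that
\begin{align*}
\P[B_t]\le\exp(-r^{\delta/5}).
\end{align*}
If the slots in $[t-R^2,t)$ are clean and $B_t$ does not occur, then the old load at $(t,k)$ is at least $\eta$.
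\end{lem}

The rest of the argument depends on whether schedules have very long silences. Consider the condition
\begin{align}\label{eq:dichotomy}
\P\big[a_j\in(R,R^{10/\delta}]\text{ for some }j\big]\ge\tfrac12\qquad\text{for all sufficiently large }R.
\end{align}

\begin{prop}\label{prop:often}
If \eqref{eq:dichotomy} holds, then with positive probability all slots $t\ge L$ are clean.
\end{prop}

\begin{prop}\label{prop:rarely}
If \eqref{eq:dichotomy} fails, then an independently drawn user has no attempt in $Z$ with probability at least $1/(120K)$.
\end{prop}

Both conclusions contradict Lemma \ref{lem:critical}(a). For Proposition \ref{prop:rarely} this is immediate. For Proposition \ref{prop:often}, the ergodic theorem shows that almost surely the open sites have average capacity at least $\lambda$ per slot, while the sites of $H$ have average capacity at most $K\e<\lambda$ per slot. Hence $0$ collapses, and we arrive at the main result.

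\begin{thm}\label{thm:main}
Let $K\ge1$ and $\lambda>0$, and let the users run any policy with imprecise timers. Then almost surely:
\begin{itemize}
\item[(a)] on every retained channel, all but $o(t)$ of the first $t$ slots are collisions;
\item[(b)] the backlog at time $t$ is at least $(\lambda_0-o(1))t$, for a constant $\lambda_0>0$.
\end{itemize}
If all channels are retained, then only $o(t)$ users are served by time $t$, and one can take $\lambda_0=\lambda$.
\end{thm}

The restriction to retained channels in (a) is needed. A channel that is used only for first attempts carries Poisson traffic, and keeps a positive throughput.

\section{Regret and backoff protocols}
\label{sec:conseq}
We first return to the bandit problem. By Theorem \ref{thm:main}(b), eventually more than $K$ users are always present, so the benchmark earns $\sum_k\mu_k$ per slot. By part (a), the retained channels yield a total reward of $o(t)$. The law of large numbers bounds the reward from the other channels.

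\begin{cor}\label{cor:regret}
Under any policy run on a stalling clock, and at any positive arrival rate, almost surely
\begin{align*}
\liminf_{t\to\infty}\frac{\mathrm{Reg}(t)}{t}\ge\sum_{k\text{ retained}}\mu_k .
\end{align*}
If all channels are retained, then $\mathrm{Reg}(t)/t\to\sum_k\mu_k$.
\end{cor}

This holds even when the means are known, so no improvement in the learning rule can help.

Next, we consider perfect clocks. In a \emph{backoff protocol}, a user who has collided $j$ times transmits in each slot with probability $p_j\in(0,1]$. Her wait is geometric, with mean $1/p_j$ and variance $(1-p_j)/p_j^2$. For $K=1$, Definition \ref{def:timers} holds with $\delta=1/2$ and a trivial seed. For $K>1$ it holds whenever $\sup_jp_j<1$, with the sequence of channels as the seed. Waits that are uniform on windows $\{1,\ldots,w_j\}$ with $w_j\ge2$ satisfy it with $\delta=1/6$.

\begin{cor}\label{cor:backoff}
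Every single-channel backoff protocol is transient and has zero throughput at every positive arrival rate. The same holds for such windowed protocols, and for $K$-channel backoff protocols with $\sup_jp_j<1$, provided that all channels are retained.
\end{cor}

The first sentence implies the theorem of \cite{GL26}, and extends the full conclusion of \cite{Aldous} from $p_j=2^{-j}$ to every sequence.

\section{Conclusion}
\label{sec:conclusion}
We have shown that uncoordinated users with imprecise timers cannot sustain any positive arrival rate, on any number of channels. The bounded-population assumption in multi-user bandits therefore cannot be replaced by an assumption of light traffic. A stable open network needs something outside this model, such as a shared clock, listening, or users who give up.

Two questions are not answered here. First, we do not know whether Theorem \ref{thm:main} holds for all policies with exact timers. A very long and exactly timed silence copies the fine pattern of a jam into the future, including its gaps. Lemma \ref{lem:sustain} and Proposition \ref{prop:rarely} rely on that pattern being averaged out. Second, the critical point is found by compactness, so we obtain no bound on the time until collapse.

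\newpage
\appendix
\section{Supplementary material: proofs}

\subsection{Proof of Lemma \ref{lem:critical}}
(a) Choose $k$ with $q=\P[(0,k)\in Z^g]>0$. The indicator of $(t,k)\in Z^g$ is the limit of the indicators of $(t,k)\in Z^{g,t-n}$, each of which depends on $n+1$ slots. So its covariance with the indicator at time $t'$ tends to zero as $|t-t'|\to\infty$. Along any fixed infinite set of times, the averages of these indicators therefore converge to $q$ in $L^2$, and almost surely one of the sites is open. Almost every schedule uses $k$ infinitely often, so the first claim follows from Fubini's theorem.

Thus all fluid is absorbed, each user at her first attempt in $Z^g$. By stationarity, the expected mass absorbed in one slot equals the mass $\lambda$ that arrives in one slot. An open site absorbs at most its capacity, which gives the second claim.

(b) Let $\psi_n(g)=\sum_k\E[C_{(0,k)}\one\{(0,k)\in Z^{g,-n}\}]$. The open sites at times $[-n,0]$ are determined by finitely many comparisons $C_x\ge g_k+G^{-n}_x(S)$, and the capacities have a density. So $\psi_n$ is continuous on $[0,\infty]^K$.

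As $n\to\infty$, $\psi_n(g)$ decreases to a limit. The limit is $0$ if $g$ collapses, and at least $\lambda$ otherwise. The non-collapsing vectors therefore form the compact set $\bigcap_n\{\psi_n\ge\lambda\}$. Let $g^*$ maximize $\sum_k\arctan g_k$ over this set. It has a finite coordinate because $(\infty,\ldots,\infty)$ collapses, and increasing a finite coordinate leaves the set. \qed

\subsection{Proof of Lemma \ref{lem:clean}}
(a) Split the sites into $n=K(L+1)$ classes, by channel and by time modulo $L+1$. Within a class the $\xi_x$ are independent. For $\theta n\le1/2$,
\begin{align*}
\E e^{\theta n\xi_x}\le1+\theta n\e+\tfrac12(\theta n)^2\,\E\big[C_x^2e^{C_x/2}\big],
\end{align*}
which is at most $e^{2\theta n\e}$ when $\theta$ is small. Now apply H\"older's inequality across the classes.

(b) Let $k$ be the channel. The old load at times up to $t$ comes from users who arrived before $t-L$. Hence $G_y(Z)\ge G^{t-L}_y(Z)$ for all sites $y$ at times $[t-L,t]$, with an extra $\eta$ on the right when $y$ is on channel $k$. Induction on time in \eqref{eq:rec} shows that $Z\subseteq Z^{g^*+\eta e_k,\,t-L}$ at these times.

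(c) On each channel, $G^s_x(\emptyset)$ is non-decreasing in the time of $x$, and is positive from time $s+L$ on. Let $d$ be its least positive value over all sites; this does not depend on $s$. Consider the event that $C_x<d$ at all times in $[s,s+n)$, and put $p_0=\P[C_x<d]^K$.

Sites with $G^s_x(\emptyset)=0$ absorb no fluid. So on this event, by induction, every other site in the window receives its full load $G^s_x(\emptyset)\ge d$ and is not in $Z^{g^*,s}$. Since $Z\subseteq Z^{g^*,s}$ from time $s$ on, the slots in $[s+L,s+n)$ contain no site of $Z$. \qed

\subsection{Proof of Lemma \ref{lem:cohort}}
Put $c=\theta/(16K)$ and $m_0=2\ln(2K)/c$. For a set $F$ of sites, let $U(F)$ be the set of users whose prefix meets $F$, regarded also as a cohort. For $x$ on channel $k$, the mass $D_k=\pi(U(\{x\}))$ does not depend on $x$, and $D_k\ge\lambda N_k/(10K)$. We take $N_0$ so large that
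\begin{align}\label{eq:N0}
4KN_k\,e^{-cD_k/8}\le\tfrac12\qquad\text{for all }k.
\end{align}

We prove the following claim by downward induction on $i$; the lemma is the case $i=0$.
\begin{quote}
A cohort of mass $m\ge2^im_0$ that arrives during $[t-100(i+1)R,\,t)$ is threatened at $t$ with probability at most $e^{-cm}$.
\end{quote}
For $i=\lfloor R/100\rfloor$ the total mass arriving in this interval is $O(R^2)$, so the claim is vacuous when $N_0$ is large. Let $i$ be smaller, and let $f$ be such a cohort. Its attempts are all at times at least $t-R^2$. Write $f(x)=\int_{U(\{x\})}f\,d\pi$ for the mass of $f$ whose prefix contains $x$.

\medskip\noindent\emph{Containers.}
Fix a channel $k$. For a finite set $F$ of sites on this channel, define
\begin{align*}
Y(F)=\big\{y\text{ on channel }k:\ \pi\big(U(F)\cap U(\{y\})\big)\ge D_k/2\big\}.
\end{align*}
A prefix has at most $N_k$ sites on the channel, so $|Y(F)|\le2N_k\pi(U(F))/D_k\le20K\pi(U(F))/\lambda$. If $\pi(U(F))<2m$, then Lemma \ref{lem:clean}(a) and the choice of $\e$ give
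\begin{align}\label{eq:heavy}
\P\Big[\sum_{y\in Y(F)}\xi_y\ge\frac m{4K}\Big]\le\exp\Big(-\frac{\theta m}{4K}+\frac{80\theta\e Km}{\lambda}\Big)=e^{-2cm}.
\end{align}

\medskip\noindent\emph{A tree of candidates.}
Consider sequences $(x_1,\ldots,x_j)$, $j\ge0$, of sites on channel $k$ before time $t$ with $f(x_h)>0$. Write $F_h=\{x_1,\ldots,x_h\}$. Call the sequence a \emph{node} if $\pi(U(F_{h-1}))<2m$ and $x_h\notin Y(F_{h-1})$ for all $h\le j$. Each step adds mass at least $D_k/2$, so $\pi(U(F_j))\ge jD_k/2$. The nodes thus form a finite, non-random tree.

Give a node the weight $\prod_{h\le j}4Kf(x_h)/m$. Since $f(x)$ sums to at most $N_km$ over the channel, the nodes of depth $j$ have total weight at most $(4KN_k)^j$.

Attach an event to each node. If $\pi(U(F_j))<2m$, it is the event in \eqref{eq:heavy} for $F=F_j$. Otherwise it is the event that $U(F_j)$ is threatened at $t$. In the second case $U(F_j)$ has mass at least $2^{i+1}m_0$ and arrives during $[t-100(i+2)R,t)$, so the induction hypothesis applies. In both cases the event has probability at most
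\begin{align}\label{eq:node}
\exp\big(-c\max\{2m,\,jD_k/2\}\big)\le\exp\big(-\tfrac32cm-\tfrac18cjD_k\big).
\end{align}

\medskip\noindent\emph{A threat forces total weight at least one.}
Suppose that a feasible set $S$ threatens $f$. For $x\in S$, let $\alpha_x$ be the mass of $f$ whose prefix first meets $S$ at $x$. Then $\alpha_x\le\min\{\xi_x,f(x)\}$, and on some channel $k$ the $\alpha_x$ sum to at least $m/(2K)$. We work in the tree of that channel.

Take a node with $F_j\subseteq S$ whose event does not occur. Every prefix in $U(F_j)$ meets $S$, so $U(F_j)$ is threatened. Hence the node is of the first kind: $\pi(U(F_j))<2m$ and $\sum_{y\in Y(F_j)}\xi_y<m/(4K)$. It follows that $f(x)$ sums to at least $m/(4K)$ over the sites of $S\setminus Y(F_j)$ on channel $k$. So the children of the node that are contained in $S$ have total weight at least that of the node.

The root is contained in $S$ and has weight one, and the tree is finite. Therefore the nodes whose events occur have total weight at least one. Taking expectations and using \eqref{eq:node} and \eqref{eq:N0},
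\begin{align*}
\P[f\text{ is threatened}]\le\sum_k\sum_{j\ge0}(4KN_k)^je^{-3cm/2-cjD_k/8}\le2Ke^{-3cm/2}\le e^{-cm}.
\end{align*}
This completes the induction. \qed

\subsection{Proof of Lemma \ref{lem:sustain}}
We begin with a fact about waits. Let a log-concave distribution have largest atom $M$. It is unimodal, so at distance $d=\lceil e/M\rceil$ from the mode its atoms are at most $M/e$. By log-concavity, at distance $n\ge d$ they are at most $Me^{-n/d}$. Its variance is therefore $O(Md^3)=O(M^{-2})$. With \eqref{eq:var}, this gives a constant $c_1$ such that, given the seed,
\begin{align}\label{eq:atom}
\max_n\P[W_j=n]\le c_1(\E W_j)^{-\delta/2}\qquad\text{whenever }\E W_j\ge2.
\end{align}

\medskip\noindent\emph{The prefix rule.}
Given caps $N_1,\ldots,N_K$, follow the schedule up to age $100R$, but stop just before an attempt that would be the $(N_k+1)$-st on its channel $k$. In that case we say that $k$ \emph{cuts} the schedule. Start with all caps equal to zero. As long as some channel cuts with probability greater than $1/(10K)$, increase its cap by one. No cap exceeds $100R$, so this terminates. At the end, a schedule is cut with probability at most $1/10$.

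Consider the schedules that were cut by $k$ just before the last increase of $N_k$. Under the final caps, their prefixes have $N_k$ attempts on channel $k$. So the expected number of such attempts is at least $N_k/(10K)$, and we have a prefix rule. For large $r$, with probability above $1/2$ a schedule has at least $N_0$ attempts on every channel by age $100r$. Some of these schedules are uncut, so all caps are at least $N_0$.

In each of two cases we now define a channel $k$ and a cohort $f$ arriving during $[t-100R,t)$. We let $B_t$ be the event that $f$ is threatened at $t$. If the slots in $[t-R^2,t)$ are clean and $B_t$ fails, then at least half of the mass of $f$ has a prefix that avoids $Z$ before time $t$.

\medskip\noindent\emph{Case 1: $\sum_kN_k\ge r^{1/2}$.}
Choose $k$ with $N_k\ge r^{1/2}/K$. Let $f$ be the set of users whose prefix contains $(t,k)$ at an age greater than $L$. Then $|f|\ge\lambda r^{1/2}/(10K^2)-\lambda L$. If half of this mass avoids $Z$ before time $t$, the old load is at least $|f|/2\ge\eta$.

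\medskip\noindent\emph{Case 2: $\sum_kN_k<r^{1/2}$.}
Let $J$ be the first index with $a_J\ge r$. By hypothesis and Markov's inequality, $T_J\le100R$ with probability at least $0.24$. So with probability at least $0.14$ the prefix contains the first $J$ attempts. Then $J<r^{1/2}$, and one of the first $J$ waits has conditional mean at least $r^{1/2}$.

Let $i$ be the first index with $\E[W_i\mid\text{seed}]\ge r^{1/2}$, if there is one; it is a function of the seed. By \eqref{eq:atom}, the conditional atoms of $W_i$ are at most $M=c_1r^{-\delta/4}$. In particular $T_i\le L$ has probability at most $LM$. So for large $r$ there is a channel $k$ such that, with probability at least $1/(10K)$,
\begin{align*}
i\text{ exists},\quad k_i=k,\quad L<T_i\le100R,\quad\text{and the first $i-1$ attempts lie in the prefix.}
\end{align*}

Consider a user who arrives at a time $b$ with $L<t-b\le100R$, who has $k_i=k$, and whose first $i-1$ attempts lie in her prefix. For such a user set
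\begin{align*}
f=M^{-1}\,\P\big[b+T_i=t\ \big|\ \text{seed},W_1,\ldots,W_{i-1}\big]\in[0,1],
\end{align*}
and set $f=0$ for all others. Summing over $b$ gives $|f|\ge\lambda/(10KM)$. For fixed $Z$, integrating out $W_i$ shows that the old load at $(t,k)$ is at least
\begin{align*}
M\int f\cdot\one\{\text{the first $i-1$ attempts avoid }Z\}\,d\pi .
\end{align*}
When $f>0$, these attempts lie in the prefix and precede time $t$. So if half of the mass of $f$ has a prefix avoiding $Z$ before $t$, the old load is at least $M|f|/2\ge\lambda/(20K)\ge\eta$.

\medskip
In both cases $|f|$ is at least a constant times $r^{\delta/4}$. Lemma \ref{lem:cohort} gives $\P[B_t]\le\exp(-r^{\delta/5})$ for large $r$. \qed

\subsection{Proof of Proposition \ref{prop:often}}
For large $n$, apply Lemma \ref{lem:sustain} with $R=n^{1/3}$ and $r=R^{\delta/10}$. Its hypothesis holds by \eqref{eq:dichotomy}. Let $A_n$ be the union of the resulting events $B_t$ over $t\in[n-L,n]$. Then $\P[A_n]\le(L+1)\exp(-n^{\delta^2/150})$, which is summable.

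Choose $n_0$ so that $\sum_{n\ge n_0}\P[A_n]\le1/2$, and $n-n^{2/3}\ge2L$ for all $n\ge n_0$. Lemma \ref{lem:clean}(c) gives a decreasing event of positive probability on which the slots in $[L,n_0)$ are clean. By Harris's inequality, with positive probability this event occurs and no $A_n$ with $n\ge n_0$ does.

Suppose this happens, and that the slots in $[L,n)$ are clean for some $n\ge n_0$. For each $t\in[n-L,n]$, the window $[t-R^2,t)$ lies in $[L,n)$. Lemma \ref{lem:sustain} then gives old load at least $\eta$ on one fixed channel throughout $[n-L,n]$. By Lemma \ref{lem:clean}(b), slot $n$ is clean. The claim follows by induction. \qed

\subsection{Proof of Proposition \ref{prop:rarely}}
Let $R\to\infty$ along values for which the event $Q=\{\text{no }a_j\text{ lies in }(R,R^{10/\delta}]\}$ has probability greater than $1/2$. Let $J$ be the number of attempts with nominal age at most $R$, and put $a_0=0$. Let $r\le R$ be a median of $a_J$ given $Q$. As $R\to\infty$ we have $a_J\to\infty$ almost surely, so $r\to\infty$.

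Each of the events $Q\cap\{a_J\ge r\}$ and $Q\cap\{a_J\le r\}$ has probability at least $1/4$. The first shows that Lemma \ref{lem:sustain} applies to $(r,R)$. We use the second to carry jams across the long silence.

Put $u=\lceil100r\rceil$, which exceeds $L$ for large $R$. Call a user a \emph{carrier} if her seed is in $Q\cap\{a_J\le r\}$ and $T_J\le u$. This has probability at least $0.24$. Her \emph{history} $h$ is the list of ages and channels of her first $J$ attempts. There are at most $(K+1)^u$ histories, and we write $b+h$ for the corresponding sites when she arrives at time $b$. By \eqref{eq:atom}, given her seed and history, her next wait has atoms at most $M=O(R^{-5})$.

\medskip\noindent\emph{Step 1: blocks.}
A \emph{block} consists of $3u$ consecutive slots. Let $G'$ denote the load from users who arrive in its middle third. Define a set $Z'$ of sites in its last two thirds recursively by $x\in Z'\iff\xi_x\ge G'_x(Z')$. This set depends only on the capacities in the block. If the last two thirds are clean, then $Z\subseteq Z'$ there, by induction on time.

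Let $X_h$ be the fraction of times $b$ in the middle third for which $b+h$ avoids $Z'$. A site $x\in Z'$ absorbs mass at most $\xi_x$, so
\begin{align*}
\lambda u\sum_h\P[\text{carrier with history }h]\,\E[1-X_h]\le2uK\e .
\end{align*}
Call $h$ \emph{typical} if $\E X_h\ge1/2$. Carriers with other histories have probability at most $4K\e/\lambda<0.01$. Hence we can fix a channel $k$ such that the carriers with a typical history and $k_{J+1}=k$ have probability at least $1/(5K)$. From now on we count only these users as carriers.

\medskip\noindent\emph{Step 2: cells.}
Partition time into \emph{cells} of $\lceil R^3\rceil$ blocks each. Their length is $\ell=3u\lceil R^3\rceil=O(rR^3)$. A cell is \emph{good} if, for every typical $h$, the average of $X_h$ over its blocks is at least $1/4$. The blocks are independent, so by Hoeffding's inequality
\begin{align*}
\P[\text{not good}]\le(K+1)^ue^{-R^3/8}\le p\triangleq e^{-R^3/10}.
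\end{align*}
A cell is \emph{active} if it is good and all its slots except the first $L$ are clean. In an active cell, for every typical $h$, at least $\ell/12$ arrival times $b$ have $b+h$ disjoint from $Z$.

A cell can be active regardless of the past. Let it start at time $s$. Call it \emph{self-starting} if the event of Lemma \ref{lem:clean}(c) occurs with $n=\lceil R^2\rceil+2L$, and no event $B_t$ of Lemma \ref{lem:sustain} occurs for $t\ge s+R^2+L$ in the cell. This depends only on the capacities in the cell. The induction in the proof of Proposition \ref{prop:often} shows that all slots of such a cell, except the first $L$, are clean. By Harris's inequality,
\begin{align*}
\P[\text{self-starting}]\ge p_0^{\lceil R^2\rceil+2L}\big(1-e^{-r^{\delta/5}}\big)^{\ell}=e^{-o(R^3)},
\end{align*}
because $re^{-r^{\delta/5}}\to0$. For large $R$ this is at least $2p$. So a cell is both good and self-starting, and hence active, with probability at least $p$.

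\medskip\noindent\emph{Step 3: active cells jam later cells.}
Let $I_j$ be the set of integers in $((j-1)\ell,(j+1)\ell)$. For $j\ge2$ define
\begin{align*}
\rho(h,j)=\min_{a\in I_j}\P[\text{carrier with history $h$ and }T_{J+1}=a],\qquad \nu_j=\ell\sum_h\rho(h,j).
\end{align*}

Let $q$ be a unimodal distribution on the positive integers with atoms at most $M$. Its total variation as a function is at most $2M$. For $a\in[j\ell,(j+1)\ell)$, the difference $q(a)-\min_{I_j}q$ is at most the variation of $q$ on $I_j$. Every integer lies in at most two of the $I_j$, so $\ell\sum_j\min_{I_j}q\ge1-4\ell M$. The terms with $j\le1$ contribute at most $\ell M$.

Apply this to the law of $T_{J+1}$ given the seed and history, and average. We get $\sum_{j\ge2}\nu_j\ge(1-5\ell M)/(5K)$. Since $\ell M=O(1/R)$, there is a finite $j_0$ with $\nu\triangleq\sum_{j=2}^{j_0}\nu_j\ge1/(8K)$.

Let $x_n$ be the indicator that cell $n$ is active. If $t$ is in cell $n$ and $b$ is in cell $n-j$, then $t-b\in I_j$. For $j\ge2$ this age exceeds $L$. So at every time in cell $n$, the old load on channel $k$ is at least
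\begin{align*}
\lambda\sum_{j=2}^{j_0}x_{n-j}\sum_h\rho(h,j)\,\frac{\ell}{12}=\frac\lambda{12}\sum_{j=2}^{j_0}\nu_jx_{n-j}.
\end{align*}
If the last sum is at least $\nu/2$, the old load is at least $\lambda/(192K)\ge\eta$. By Lemma \ref{lem:clean}(b),
\begin{align}\label{eq:majority}
\text{cell $n$ is good and }\sum_{j=2}^{j_0}\nu_jx_{n-j}\ge\nu/2\quad\Longrightarrow\quad x_n=1 .
\end{align}

\medskip\noindent\emph{Step 4: a symmetric comparison.}
By Step 2 we can choose disjoint events $V_n^+$ and $V_n^-$, each of probability exactly $p$ and determined by the capacities in cell $n$, as follows. On $V_n^+$ the cell is good and self-starting. Outside $V_n^-$ it is good.

Set $y_n=0$ for $n\le0$. For $n\ge1$, let $y_n=1$ on $V_n^+$ and $y_n=0$ on $V_n^-$. Otherwise let $y_n$ be the majority of $y_{n-2},\ldots,y_{n-j_0}$ with weights $\nu_j$, a tie being resolved in favor of $y_{n-1}$. By induction and \eqref{eq:majority}, $y_n\le x_n$ for all $n$.

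The last $j_0$ values of $y$ form a finite Markov chain. Every state can be reached from every state in exactly $j_0$ steps, so the chain converges to a unique stationary law. Its transitions are unchanged when $0$ and $1$ are exchanged, so $\P[y_n=1]\to1/2$. Since $(x_n)$ is stationary, $\P[x_0=1]\ge1/2$.

Now let an independent user arrive at a uniformly random time in cell $0$. Her first $J$ attempts avoid $Z$ with probability at least $\frac12\cdot\frac1{5K}\cdot\frac1{12}$. By stationarity the same holds for any fixed arrival time. As $R\to\infty$, these attempts exhaust her schedule, which proves the proposition. \qed

\subsection{Proof of Theorem \ref{thm:main}}
First assume, as in Section \ref{sec:collapse}, that served users leave and almost every schedule uses every channel infinitely often. We showed that $0$ collapses. So $q_n=\max_k\P[(0,k)\in Z^{0,-n}]$ tends to zero.

For $t\ge n$, every site of $Z^{0,0}$ at time $t$ lies in $Z^{0,t-n}$. The indicators of the latter events form a stationary, finitely dependent sequence in $t$. Hence on each channel $Z^{0,0}$ almost surely has upper density at most $q_n$. Letting $n\to\infty$ and applying Lemma \ref{lem:fluid} proves (a) in this case.

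Now consider a general policy and a retained channel $k$. There are a set $I\ni k$ of channels, an integer $j_0$, and a fixed list of ages and channels for the first $j_0$ attempts, such that the following has positive probability. The schedule begins with that list, afterwards uses only channels in $I$, and uses each of them infinitely often. Call such users \emph{selected}. Their number $M$ in a slot is Poisson with some mean $\lambda'>0$.

Selection depends only on the seed and the first $j_0$ waits. So the remainder of a selected schedule still has imprecise timers. If $M\ge2$, the selected users of that slot collide with one another in each of their first $j_0$ attempts.

Choose $\lambda_0\in(0,\lambda']$ with $1-e^{-\lambda_0}\le\P[M\ge2]$. Then $M\one\{M\ge2\}$ stochastically dominates a Poisson$(\lambda_0)$ variable. So, independently in each slot and without looking at the rest of their schedules, we can designate a Poisson$(\lambda_0)$ number of selected users who are certain to fail in their first $j_0$ attempts.

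Form a reference network on the channels $I$ from the designated users alone. Each enters at the time of her $j_0$-th attempt, follows the rest of her schedule, and leaves when she is alone at a site of the reference network. Up to a shift of time, this network is of the kind treated above.

By induction on time, every collision in the reference network is a collision in the real one. Indeed, a user who is still present in the reference network has collided in all her real attempts, so she is still following her schedule. This proves (a) for every channel in $I$.

A designated user can be served only at a non-collision site on a channel in $I$. There are $o(t)$ such sites before time $t$, while $(\lambda_0+o(1))t$ designated users arrive. This proves (b). Finally, if all channels are retained, then (a) leaves only $o(t)$ sites at which anyone can be served. \qed

\end{document}
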